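# Optimal-Order Algorithms and a Complexity Threshold for the Nonmonotone Equilibrium Problem over the Fixed Point Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the equilibrium problem over the fixed point set of a firmly nonexpansive self-mapping of a compact convex set in $\mathbb R^n$. The bifunction $f$ is convex in its second variable and has a concave modulus of continuity $\omega$. No monotonicity, Lipschitz-type or Minty condition is assumed. Let $\rho$ bound the amount by which the Minty condition fails, and define $\Psi$ by $\Psi(t\omega(t))=\omega(t)$. After normalization, the best worst-case error attainable with $N\le n$ oracle calls is $\Psi(\rho+\omega(N^{-1/2}))$, up to absolute constants. This holds even for randomized methods that receive the whole function $f(x,\cdot)$ at each call, and a simple proximal algorithm attains the bound without knowing $\rho$. For $n\ge4$, an error below a small constant multiple of $\Psi(\rho)$ requires more than $2^n$ calls. For $\tau$-Hölder bifunctions and accuracy $\varepsilon$, the cost therefore passes from dimension-free to exponential when $\rho$ is of order $\varepsilon^{1+1/\tau}$.

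2020 Mathematics Subject Classification: 65K15, 90C33, 90C60, 47H09.

Keywords and phrases: equilibrium problem, firmly nonexpansive mapping, Hölder continuity, Minty condition, oracle complexity.

## 1. Introduction

Equilibrium problems give a common form to minimization problems, variational inequalities and Nash games [3]. Let $C\subset\mathbb R^n$ be compact and convex, let $f:C\times C\to\mathbb R$ vanish on the diagonal and be convex in its second variable, and let $T:C\to C$ be firmly nonexpansive. Following Iiduka and Yamada [14], we consider the problem

$$\text{find } x^*\in Fix(T)\text{ such that } f(x^*,y)\ge0\text{ for all }y\in Fix(T).\qquad EP(f,Fix(T))$$

The choice $T=I$ gives the usual problem $EP(f,C)$, and the choice $f(x,y)=\langle F(x),y-x\rangle$ gives a variational inequality.

The extragradient method for $EP(f,C)$ converges when $f$ is pseudomonotone and satisfies a Lipschitz-type condition [18]. A linesearch removes the second assumption [18, 21]. Hai [11] asked whether both can be removed. For a $\tau$-Hölder continuous $f$, he extended an algorithm of Iiduka [13] as follows:

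$$\begin{cases}y^k=\operatorname{argmin}\{\lambda_kf(x^k,y)+\frac12\|y-x^k\|^2:y\in C\},\\ x^{k+1}=\alpha_kx^k+(1-\alpha_k)T(y^k).\end{cases}$$

His convergence theorem uses summable steps and makes two assumptions on the generated sequence. Some $p\in Fix(T)$ must satisfy $f(x^k,p)\le0$ for all large $k$, and $\|x^k-T(y^k)\|$ must be $o(\lambda_k)$. The latter can fail on very simple data. If $C=[0,1]$, $T=I$, $f(x,y)=y-x$, $x^1=1$ and $\sum\lambda_k<1$, then the iterates stop short of the solution.

The first assumption is a version of the Minty condition, which asks that $f(z,p)\le0$ for all $z\in C$. Under this condition, convergent projection methods are known [7, 8, 22, 23]. For variational inequalities whose *operator* is $\nu$-Hölder continuous, Dang and Lan [6] obtained the rate $N^{-\nu/2}$ under a condition of Minty type. For Lipschitz operators, Anagnostides, Farina, Sandholm and Zhang [2] gave a polynomial-time algorithm that either finds an $\varepsilon$-solution or certifies that the Minty condition fails by an amount of order $\varepsilon^2$. See [20] for set-valued inclusions. Without any such condition, the problem contains the computation of Brouwer fixed points, which needs exponentially many evaluations [4, 5, 12, 19].

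This leads to a quantitative form of Hai's question: *how accurately can an equilibrium problem be solved, and at what cost, when $f$ is merely continuous?*

We answer it in terms of the modulus of continuity $\omega$ of $f$ and the *Minty defect*

$$\rho(f,T):=\min_{p\in Fix(T)}\ \max_{z\in C}f(z,p)\ \ge0,$$

a number that is defined for every such problem. Normalize so that $\operatorname{diam}C\le1$ and $\omega(1)=1$. For problems with defect at most $\rho$, we prove that the optimal worst-case error after $N\le n$ oracle calls is

$$\Psi\big(\rho+\omega(N^{-1/2})\big),\qquad\text{where }\Psi(t\omega(t))=\omega(t),$$

up to absolute constants. For $n\ge4$, an error of order $\Psi(\rho)$ remains even after $2^n$ calls. The lower bounds allow randomization and the exact solution of arbitrary subproblems built from the queried functions $f(x,\cdot)$.

For the Hölder class of [11], the number of calls needed for accuracy $\varepsilon\le1$ is, up to factors depending only on $\tau$,

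$$n\log\Big(1+\frac1n\,\varepsilon^{-2(1+\tau)/\tau^2}\Big)\qquad\text{if }\rho\le(\varepsilon/4)^{1+1/\tau}.$$

This quantity is bounded independently of $n$. If instead $\kappa=\min\{\rho,\varepsilon\}/\varepsilon^{1+1/\tau}$ exceeds a constant $K_\tau$ and $n\ge4$, then the number of calls lies between $2^n(\kappa/K_\tau)^{n-3}$ and $(K_\tau\kappa)^n\log(2/\varepsilon)$.

Section 2 collects the tools. Section 3 gives the algorithms and their bounds. Section 4 constructs the worst-case examples. Section 5 combines them into the main theorem and treats Hölder bifunctions.

## 2. Mathematical Preliminaries

The norm $\|\cdot\|$ is Euclidean, $Pr_C$ is the metric projection onto $C$, and $t_+=\max\{t,0\}$. The letters $c$ and $K$ denote positive absolute constants whose values may change from line to line.

A mapping $T$ is *firmly nonexpansive* if $\|Tx-Ty\|^2\le\langle x-y,Tx-Ty\rangle$ for all $x,y$. In that case $I-T$ is nonexpansive, and every $p\in Fix(T)$ satisfies

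$$\langle x-Tx,p-Tx\rangle\le0,\qquad \|Tx-p\|^2\le\|x-p\|^2-\|x-Tx\|^2.\tag{1}$$

Metric projections onto closed convex sets are firmly nonexpansive.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. The function $t\omega(t)$ increases strictly from $0$ to $1$ on $[0,1]$. We may therefore define a nondecreasing function $\Psi$ by

$$\Psi(t\omega(t))=\omega(t)\quad(0\le t\le1),\qquad\Psi(a)=1\quad(a\ge1).$$

If $\omega(t)=t^\tau$, then $\Psi(a)=\min\{1,a^{\tau/(1+\tau)}\}$.

**Lemma 1.** (a) *For $\lambda\ge1$, we have $\omega(\lambda t)\le\lambda\omega(t)$ and $\Psi(\lambda a)\le\lambda\Psi(a)$.*

(b) *Let $\lambda,\ell>0$. If $|g|\le\lambda\omega(\ell)$ and $g$ is Lipschitz with constant $\lambda\omega(\ell)/\ell$, then $|g(x)-g(x')|\le2\lambda\,\omega(\|x-x'\|)$.*

**Proof.** (a) The first inequality follows from concavity. The second is clear for $a\ge1$. If $a=t\omega(t)$, then $\lambda t\,\omega(\lambda t)\ge\lambda a$, so $\Psi(\lambda a)\le\omega(\lambda t)\le\lambda\Psi(a)$.

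(b) If $\|x-x'\|\ge\ell$, use the bound on $|g|$. Otherwise use the Lipschitz bound and the inequality $\omega(t)\ge t\omega(\ell)/\ell$ for $t\le\ell$. □

**Proposition 1** (Grünbaum's inequality, see [16]). *For a log-concave probability density on $\mathbb R^n$, each closed half-space containing the centroid has probability at least $1/e$.*

The next lemma is a margin bound for a centre-of-gravity rule. Such rules are familiar in learning theory [9].

**Lemma 2.** *Let $\gamma>0$. There is a rule that proposes points $o^1,o^2,\ldots\in\mathbb R^n$, receives a unit vector $v^k$ after proposing $o^k$, and has the following property. If some $p$ with $\|p\|\le1$ satisfies $\langle v^k,p-o^k\rangle\ge\gamma$ for $k=1,\ldots,J$, then*
$$J\le3n\log\big(1+16/(n\gamma^2)\big).$$

**Proof.** Put $s=\gamma/4$, and let $\mu$ be the centred Gaussian measure with covariance $(s^2+1/n)I$. Define
$$\ell_k(w)=\big(1-2\langle v^k,w-o^k\rangle/\gamma\big)_+,\qquad Z_k=\int e^{-\ell_1-\cdots-\ell_k}\,d\mu.$$
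Let $o^k$ be the centroid of the log-concave measure $e^{-\ell_1-\cdots-\ell_{k-1}}\mu$. Since $\ell_k\ge1$ on a half-space containing $o^k$, Proposition 1 gives
$$Z_k\le(1-e^{-1}+e^{-2})Z_{k-1}\le e^{-1/4}Z_{k-1}.$$

Let $\nu$ be Gaussian with mean $p$ and covariance $s^2I$. Under $\nu$, we have $\ell_k\le(\xi/2-1)_+\le\xi^2/16$ for a standard normal variable $\xi$. Jensen's inequality and the formula for the relative entropy of two Gaussians yield
$$-\frac J4\ge\log Z_J\ge-\frac J{16}-\int\log\frac{d\nu}{d\mu}\,d\nu\ge-\frac J{16}-\frac n2\log\Big(1+\frac1{ns^2}\Big).$$
The assertion follows. □

## 3. Fixed Point Cutting Algorithms

**Assumption 1.**

(A1) $C\subset\mathbb R^n$ is nonempty, compact and convex, with diameter at most $1$.

(A2) $T:C\to C$ is firmly nonexpansive.

(A3) For every $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is convex. For a given modulus $\omega$,
$$|f(x,y)-f(x',y')|\le\omega(\|x-x'\|)+\omega(\|y-y'\|)\quad\text{on }C\times C.$$

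After rescaling, every continuous bifunction on a compact convex set satisfies the last inequality for some modulus. The set $Fix(T)$ is nonempty by Brouwer's theorem. We measure the error of $x\in C$ by

$$\operatorname{err}(x):=\max\Big\{\omega(\|x-Tx\|),\ \max_{y\in Fix(T)}\big(-f(x,y)\big)\Big\}.$$

Thus $0\le\operatorname{err}(x)\le1$, and $\operatorname{err}(x)=0$ exactly when $x$ solves $EP(f,Fix(T))$.

A *call* at $x\in C$ returns $Tx$ and the entire function $f(x,\cdot)$. In particular, one call suffices to solve any proximal subproblem for $f(x,\cdot)$. A *method* knows $C$, $\omega$ and a number $\rho\ge0$. It makes calls adaptively, according to measurable and possibly randomized rules, and returns a point of $C$. Only calls are counted.

**Problem 1.** Given $n$, $\omega$, $\rho$ and $N\ge1$, determine the infimum $E(N)$ of the numbers $\varepsilon$ with the following property. For each $C$ satisfying (A1), some method with at most $N$ calls achieves $\operatorname{err}\le\varepsilon$ with probability at least $1/2$ on every pair $(f,T)$ that satisfies (A2), (A3) and $\rho(f,T)\le\rho$.

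Our first algorithm does not use $\rho$. It combines the separation step of linesearch methods [18, 21] with accumulated cuts, as in [22, 23]. The cuts are placed at a positive level, so that they tolerate a failure of the Minty condition.

**Algorithm 1** (Fixed point cutting algorithm)

**Step 0.** Choose $x^1\in C$. Set $C_1=C$, $t_1=1$ and $k=1$.

**Step 1.** Put $\varepsilon_k=\omega(t_k)$ and compute
$$y^k=\operatorname{argmin}\Big\{f(x^k,y)+\frac{\varepsilon_k}2\|y-x^k\|^2:y\in C\Big\}.$$

**Step 2.** Set $C_{k+1}=C_k$ and $t_{k+1}=t_k$, with the following exceptions.

- If $f(x^k,y^k)<-3\varepsilon_k$, put $z^k=(1-t_k)x^k+t_ky^k$ and
$$C_{k+1}=\{w\in C_k:f(z^k,w)\le t_k\varepsilon_k\}.$$
- If $f(x^k,y^k)\ge-3\varepsilon_k$ and $\|x^k-Tx^k\|\le t_k$, *record* $x^k$ and put $t_{k+1}=t_k/2$.

**Step 3.** If $C_{k+1}=\emptyset$, stop. Otherwise put $x^{k+1}=Pr_{C_{k+1}}(Tx^k)$, increase $k$ by one, and return to Step 1.

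Each iteration uses at most two calls.

**Theorem 1.** *Under Assumption 1, Algorithm 1 has the following properties.*

(a) *For every $N\ge1$, the last point recorded during the first $3N$ iterations has error at most $8\Psi\big(\rho(f,T)+\omega(N^{-1/2})\big)$.*

(b) *If $\rho(f,T)=0$, then the algorithm never stops, and $\{x^k\}$ converges to a solution of $EP(f,Fix(T))$.*

**Proof.** The definition of $y^k$ gives $f(x^k,y)\ge f(x^k,y^k)-\varepsilon_k/2$ for all $y\in C$. Hence a recorded point satisfies
$$\operatorname{err}(x^k)\le4\varepsilon_k.\tag{2}$$
The point $x^1$ is always recorded, so $t_k\le1/2$ for $k\ge2$.

Suppose that iteration $k$ makes a cut. Since $\|z^k-x^k\|\le t_k$, we have $f(z^k,y^k)<-2\varepsilon_k$. By convexity,
$$0=f(z^k,z^k)\le(1-t_k)f(z^k,x^k)+t_kf(z^k,y^k),$$
and therefore
$$f(z^k,x^k)>2t_k\varepsilon_k.\tag{3}$$

Whenever $x^{k+1}$ is defined, put $d_k=\|x^k-Tx^k\|+\|Tx^k-x^{k+1}\|$. We claim that
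$$\omega(d_k)>t_k\varepsilon_k\quad\text{if }x^k\text{ is not recorded}.\tag{4}$$
If a cut is made, this follows from (3), from $f(z^k,x^{k+1})\le t_k\varepsilon_k$ and from $\|x^k-x^{k+1}\|\le d_k$. Otherwise $d_k>t_k$, so $\omega(d_k)\ge\varepsilon_k>t_k\varepsilon_k$.

Applying (1) to $T$ and to the projection, we also obtain
$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-\tfrac12d_k^2\quad\text{for all }p\in Fix(T)\cap C_{k+1}.\tag{5}$$

(a) Put $a=\rho(f,T)+\omega(N^{-1/2})$. We may assume $a<1$ and write $a=\delta\omega(\delta)$. Then $\omega(\delta)>\omega(N^{-1/2})$, so $\delta>N^{-1/2}$. Let $p$ attain the minimum defining $\rho(f,T)$.

As long as $t_k\ge\delta$, we have $t_k\varepsilon_k\ge a$. Thus $p$ survives every cut and the algorithm does not stop. By (4), each of these iterations without a record has $d_k>N^{-1/2}$. By (5), there are fewer than $2N$ of them. There are at most $1+\log_2(1/\delta)\le N$ records with $t_k\ge\delta$, and the last has $t_k<2\delta$. By (2), this record and all later ones have error at most $8\omega(\delta)=8\Psi(a)$.

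(b) Now $p$ survives all cuts. By (4) and (5), each value of $t_k$ is used finitely often. Thus there are infinitely many records, and their errors tend to zero. A cluster point $\hat x$ of the records is a solution. The sets $C_k$ are closed and nested, and $x^k\in C_k$, so $\hat x\in\bigcap_kC_k$. By (5), $\|x^k-\hat x\|$ is nonincreasing. Hence $x^k\to\hat x$. □

**Remark 1.** Theorem 1 makes no assumption on the generated sequence. If the algorithm stops at iteration $k$, its cuts certify that $\rho(f,T)>t_k\varepsilon_k$.

**Remark 2.** The maximum in $\rho(f,T)$ is taken over $C$, where the iterates lie. Consequently, even a monotone $f$ can have a positive defect when $T\ne I$. If the set $Fix(T)$ is explicitly available, one can replace $(C,T)$ by $(Fix(T),I)$. The defect then involves only points of $Fix(T)$.

The next theorem takes the dimension into account and reaches errors below $\Psi(\rho)$. It bounds calls only, and we make no claim about arithmetic cost.

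**Theorem 2.** *Let Assumption 1 hold with $\rho(f,T)\le\rho$. Let $\delta\in(0,1]$ and $\varepsilon=\omega(\delta)$, and let $\gamma$ be the least number with $\omega(\gamma)=\varepsilon\delta$. Put*
$$\Lambda=1+3n\log\Big(1+\frac{16}{n\gamma^2}\Big),\qquad r=\frac{\min\{\rho,\varepsilon\}}{\varepsilon\delta}.$$
*A deterministic method finds a point of error at most $4\varepsilon$ using at most*

(a) *$2\Lambda$ calls if $\rho\le\varepsilon\delta$;*

(b) *$3(5r)^n\Lambda$ calls if $\rho>\varepsilon\delta$.*

**Proof.** Translate so that $0\in C$, and let $p$ attain the defect. Note that $\gamma\le\delta$. We describe a procedure which, given $x\in C$, returns either a point of error at most $4\varepsilon$ or a closed convex set $H\subset C$ with
$$p\in H,\qquad\operatorname{dist}(x,H)\ge\gamma.\tag{6}$$

Apply this procedure at $x=Pr_C(o^k)$, with $o^k$ given by Lemma 2. If it returns $H$, then $\operatorname{dist}(o^k,H)\ge\gamma$. The unit vector $v^k$ pointing from $o^k$ to $Pr_H(o^k)$ then satisfies $\langle v^k,p-o^k\rangle\ge\gamma$. Thus at most $\Lambda$ applications are needed.

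(a) If $\|x-Tx\|>\delta$, take $H=\{w\in C:\langle x-Tx,w-Tx\rangle\le0\}$. Otherwise let $y$ minimize $f(x,\cdot)$ on $C$. If $f(x,y)\ge-3\varepsilon$, return $x$. If not, put $z=(1-\delta)x+\delta y$. As in (3), $f(z,x)>2\delta\varepsilon$. Hence $H=\{w\in C:f(z,w)\le\delta\varepsilon\}$ satisfies (6).

(b) Put $t=r\delta=\min\{1,\rho/\varepsilon\}$, and let $B$ be the closed ball of radius $2t$ about $x$. A $\delta$-separated subset of $B$ has at most $(5r)^n$ points. Make calls on a maximal $\delta$-separated subset $Z$ of $C\cap B$, and put
$$W=\{w\in C:\langle z-Tz,w-Tz\rangle\le0\text{ for all }z\in Z\}\supset Fix(T).$$
For $w\in W\cap B$, choose $z\in Z$ within $\delta$ of $w$. Then $\|z-Tz\|^2\le\langle z-Tz,z-w\rangle$, so $\|z-Tz\|\le\delta$ and $\|w-Tw\|\le2\delta$.

Let $\bar x=Pr_W(x)$. If $\|x-\bar x\|>t$, return $H=W$. Otherwise the set $W'=(1-t)\bar x+tW$ lies in $W\cap B$. Make calls on a maximal $\delta$-separated subset $Z'$ of $W'$, and let $y_z$ minimize $f(z,\cdot)$ on $W$. If $f(z,y_z)\ge-4\varepsilon$ for some $z\in Z'$, return that point.

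In the remaining case, for $w\in W'$, let $Y(w)$ be the average of the points $y_z$ with weights proportional to $(2\delta-\|w-z\|)_+$. The mapping $Y$ is continuous, and (A3) gives $f(w,Y(w))\le-2\varepsilon$. By Brouwer's theorem, some $w\in W'$ satisfies $w=(1-t)\bar x+tY(w)$. Finding it takes no further calls. Convexity yields
$$(1-t)f(w,\bar x)\ge2t\varepsilon.$$
Hence $t<1$ and $t\varepsilon=\rho$. One more call gives the set $H=\{v\in W:f(w,v)\le t\varepsilon\}$, which contains $p$. For $v\in H$, we have
$$\omega(\|x-v\|)\ge\omega(\|\bar x-v\|)\ge t\varepsilon\ge\delta\varepsilon.$$
This proves (6). □

## 4. Worst-Case Examples

All examples in this section have $T=I$ and are variational inequalities, that is, $f(x,\cdot)$ is affine. We construct random instances on which every deterministic method succeeds with probability at most $1/4$. By averaging, no randomized method can then succeed with probability $1/2$ on every instance. The output of a method is treated as one additional call.

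### 4.1. A hard problem with a small defect

We begin with a vector field whose zeros lie near the end of a hidden path. Fields that turn around a path go back to Hirsch, Papadimitriou and Vavasis [12], and a Euclidean version appears in [19]. We arrange the path as part of a closed braid. Its random routing follows an idea of Kolmogorov and Barzdin [15], and the switching argument is related to those in [1, 10].

**Lemma 3.** *Let $n\ge4$, $\delta\in(0,1]$ and $1\le r\le1/\delta$. Let $B$ be the ball of radius $1/4$ about $0$ in $\mathbb R^n$. There is a random bifunction $g(v,v')=\langle F(v),v'-v\rangle$ on $B\times B$ with the following properties.*

(a) *$|g|\le1$, and $g$ is $(K/\delta)$-Lipschitz in each variable.*

(b) *$g(v,v')\le\|v'\|-\|v\|+r\delta/4$.*

(c) *If a deterministic procedure evaluates $F$ at $N$ adaptively chosen points, the probability that one of them satisfies $\min_{v'\in B}g(v,v')>-1/120$ is at most $N8^{-n}r^{3-n}$.*

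**Proof.** *Step 1: Strands.* Write $\mathbb R^n=\mathbb C\times\mathbb R^d$ with $d=n-2$, and put
$$L=10^{12}r,\qquad R=100L,\qquad S=630(22L)^{1/d}.$$
Then $42\le S\le L$. Let $D\subset\mathbb R^d$ be a closed ball of radius $L$ whose centre has norm $2L$. Let $V$ be a maximal $S$-separated subset of $D$. Comparing volumes, and using $d-1\ge d/2$, we get
$$M:=|V|\ge(L/S)^d=\frac{L^{d-1}}{22\cdot630^d}\ge8^{n+1}r^{n-3}.\tag{7}$$

A *configuration* consists of an injection $\sigma:V\to V\cup\{0\}$ and points $m_b\in D$ for $b\in V$. The unique element of $V\cup\{0\}$ outside the range of $\sigma$ is its *sink*. The *strand* $b$ is the directed curve $(Re^{i\vartheta},\xi_b(\vartheta))$, $0\le\vartheta\le2\pi$, where
$$\xi_b(\vartheta)=\cos^2(\vartheta/2)\,a_b+\sin^2(\vartheta/2)\,m_b,\qquad a_b=\begin{cases}\sigma(b),&\vartheta\le\pi,\\ b,&\vartheta>\pi.\end{cases}$$
It runs from $(R,\sigma(b))$ to $(R,b)$. We have $\|\xi_b\|\le3L$, and $\|\xi_b'\|,\|\xi_b''\|\le3L/2$ on each half. The derivative $\xi_b'$ vanishes at $0$, $\pi$ and $2\pi$. A configuration is *admissible* if $\|\xi_b(\vartheta)-\xi_{b'}(\vartheta)\|>20$ for all $b\ne b'$ and all $\vartheta$.

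Fix $\sigma$, $b$ and any collection of the other strands, and choose $m_b$ uniformly in $D$. We claim that
$$\text{strand }b\text{ keeps this separation from all of them with probability at least }1/2.\tag{8}$$
Fix $\vartheta$ and put $t=\sin^2(\vartheta/2)$. If $\|\xi_b-\xi_{b'}\|\le21$ at this angle, then $\|a_b-a_{b'}\|\le21+5tL$. The points $a_{b'}$ are $S$-separated and $S\ge42$, so
$$S\le\|a_b-a_{b'}\|\le10tL.$$
At most $(30tL/S)^d$ indices $b'$ satisfy this. For each of them, $m_b$ must lie in a given ball of radius $21/t$, which has probability at most $(21/(tL))^d$. The total probability at this angle is at most $(630/S)^d$.

Now take at most $11L$ angles such that every angle is within $1/(3L)$ of one of them. Since $\xi_b-\xi_{b'}$ is $3L$-Lipschitz and $11L(630/S)^d=1/2$, the claim follows. Inserting the strands one at a time shows that admissible configurations have positive measure.

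*Step 2: Geometry.* Fix an admissible configuration. Add the *stem* $(\frac R2(1+e^{i\vartheta}),0)$, $-\pi\le\vartheta\le0$, which runs from the origin to $(R,0)$. The union $\Gamma$ of the stem and the strands consists of a directed $C^1$ path and possibly some closed $C^1$ curves. The path starts at the origin and ends at $P_*=(R,\text{sink})$. The unit tangent is $(2/R)$-Lipschitz in arc length.

We show that
$$\text{points }P,P'\in\Gamma\text{ with }\|P-P'\|\le10\text{ are joined by a subarc of length at most }2\|P-P'\|.\tag{9}$$
This is clear if both lie on the stem.

Suppose that both lie on strands. Their angles differ modulo $2\pi$ by at most $\frac\pi2\|P-P'\|/R$. Over such an angle, the $\mathbb R^d$-component of a strand moves by less than $1$. Admissibility and the separation of $V\cup\{0\}$ then force the points to lie on one strand, or on consecutive strands near their junction. The speed of a strand is at most $1.02R$, which gives (9).

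Finally, suppose that $P$ lies on the stem and $P'$ on a strand. Since $\operatorname{dist}(0,D)=L$, the point $P'$ lies on the first half of a strand starting at $(R,0)$, with $\sin^2(\vartheta/2)\le10/L$. Also $\|P\|\ge R-10$. Both parameters are therefore within $10^{-4}$ of $0$. Between the two points, the unit tangent has component at least $1/2$ along $(i,0)$. This proves (9).

Let $s,s'$ be within distance $3$ of $\Gamma$, with $\|s-s'\|\le4$, and let $P,P'$ be nearest points of $\Gamma$. Let $\ell$ be the length of the arc in (9), and let $e_0$ be its unit tangent at $P$, directed towards $P'$. By minimality, $\langle s-P,e_0\rangle\le0$. Also $\|P'-P-\ell e_0\|\le\ell^2/R$. Hence
$$\langle s-P,P'-P\rangle\le3\ell^2/R\le\tfrac14\|P-P'\|^2.$$
Adding the symmetric inequality gives $\|P-P'\|\le2\|s-s'\|$. Thus, within distance $3$ of $\Gamma$, the nearest point is unique. Both this point and the tangent there are locally Lipschitz functions of $s$, with absolute constants.

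*Step 3: The field.* Put $h=\operatorname{dist}(s,\Gamma)\le\|s\|$. For $h\ge3$, let $G(s)=5s/\|s\|$. For $h\le3$, let $P$ be the nearest point, let $e$ be the directed unit tangent there, and put $\nu=s-P$ and $\theta=\min\{1,\|P\|\}$. Define
$$G(s)=\begin{cases}(3-h)\nu-(1-h)e,&0\le h\le1,\\ (3-h)\nu+\theta(h-1)e,&1\le h\le2,\\ (3-h)(\nu+\theta e)+5(h-2)s/\|s\|,&2\le h\le3.\end{cases}$$
The formulas agree at the interfaces. By Step 2, $G$ is $K$-Lipschitz. Moreover, $\|G\|\le5$, and $G(s)=5s/\|s\|$ for $\|s\|\ge110L$. We claim that
$$\|G(s)\|\ge1/3\quad\text{whenever }\|s-P_*\|>3.\tag{10}$$

We may assume $h\le3$, so that $P\ne P_*$. If $P\ne0$, then $\nu\perp e$. If $P=0$, then $\langle\nu,e\rangle\le0$ and $\theta=0$. There are five cases.

- If $h\le1$, then $\|G\|^2\ge4h^2+(1-h)^2\ge4/5$.
- If $1\le h\le2$, then $\|G\|\ge(3-h)h\ge2$.
- If $h\ge5/2$, then $\|G\|\ge5(h-2)-4(3-h)\ge1/2$.
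- If $2\le h\le5/2$ and $\|P\|\ge1$, then $\langle G,e\rangle=3-h+5(h-2)\langle P,e\rangle/\|s\|$. On the stem, $\langle P,e\rangle\ge0$. On a strand, $|\langle P,e\rangle|\le9L^2/(2R)$ and $\|s\|\ge99L$. In both cases $\langle G,e\rangle\ge1/3$.
- If $2\le h\le5/2$ and $\|P\|<1$, then $P$ lies on the stem. We have $\langle\nu,s\rangle\ge h(h-1)\ge2$, $\theta\langle e,s\rangle\ge0$ and $\|s\|\le4$. Hence $\langle G,s/\|s\|\rangle\ge1/2$.

This proves (10).

*Step 4: Hiding the endpoint.* Given a configuration $X$, an index $b\in V$ and a point $m'\in D$, form $X'$ by replacing $\sigma(b)$ by the sink of $X$ and $m_b$ by $m'$. The sink of $X'$ is the old value of $\sigma(b)$.

Choose $(X,b,m')$ uniformly, conditioned on both $X$ and $X'$ being admissible. The mapping $(X,b,m')\mapsto(X',b,m_b)$ is a measure-preserving involution. Hence $(X,b)$ and $(X',b)$ have the same distribution. By (8), each value of $b$ has conditional probability at most $2/M$ given $X$.

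Let $U$ and $U'$ be the closed $3$-neighbourhoods of strand $b$ in $X$ and in $X'$. The two fields agree outside $U\cup U'$. The endpoint $P_*$ of $X$ is the initial point of strand $b$ in $X'$, so its $3$-neighbourhood lies in $U'$.

Run a deterministic procedure with $N$ evaluations on both fields. The runs agree up to and including their first query in $U\cup U'$. Therefore, if the run on $X$ comes within distance $3$ of $P_*$, then either the run on $X$ enters $U$ or the run on $X'$ enters $U'$. These two events have the same probability. By (9), a query is within distance $3$ of at most two strands. Conditioning on $X$ shows that each event has probability at most $4N/M$. By (7) and (10), the run on $X$ finds a point with $\|G\|<1/3$ with probability at most
$$8N/M\le N8^{-n}r^{3-n}.$$

*Step 5: Scaling.* Let $G$ be the field of $X$, and put $F(v)=\frac15G(880\cdot10^{12}v/\delta)$. Then $\|F\|\le1$ and $F$ is $(K/\delta)$-Lipschitz, which gives (a).

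Since $F(v)=v/\|v\|$ for $\|v\|\ge r\delta/8$, we have $\langle F(v),v\rangle\ge\|v\|-r\delta/4$ everywhere. This gives (b).

Finally, suppose that $\|F(v)\|\ge1/15$, and take $v'=-F(v)/(4\|F(v)\|)$. Either $\|v\|\le1/8$ or $\langle F(v),v\rangle\ge0$. In both cases $g(v,v')\le-\|F(v)\|/8\le-1/120$. Now (c) follows from Step 4. □

**Theorem 3.** *Let $n\ge4$, $\delta\in(0,1]$ and $1\le r\le1/\delta$. If $\rho\ge r\delta\omega(\delta)$, then*
$$E(N)\ge c\,\omega(\delta)\quad\text{for all }N\le2^nr^{n-3}.$$
*The bound already holds on a ball, with $T=I$, for bifunctions that also satisfy $f(x,y)+f(y,x)\le\rho$.*

**Proof.** Take $C=B$ and $f=\omega(\delta)g/K$, with $g$ from Lemma 3. By Lemmas 1(b) and 3(a), condition (A3) holds when $K\ge1$ is large enough. By Lemma 3(b), $f(x,0)\le\rho$ and $f(x,y)+f(y,x)\le\rho$. By Lemma 3(c), the output has error less than $\omega(\delta)/(120K)$ with probability at most $(N+1)8^{-n}r^{3-n}\le1/4$. □

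**Remark 3.** Take $\omega(t)=t$ and $r=1$. The operator in Theorem 3 then has an absolute Lipschitz constant and defect at most $\delta^2$, while error below $c\delta$ needs exponentially many calls. Thus the order $\varepsilon^2$ in the alternative of [2, Theorem 1.7] cannot be improved by any black-box method with polynomially many calls.

### 4.2. Cancelling the defect

We next obtain hard problems with zero defect. We add a second block of variables containing a hidden grid point. Until that point is approached, the new block contributes a small negative amount to $f(x,p)$, which cancels the defect of Lemma 3. The field on this block must be Lipschitz from the Euclidean norm to the $\ell_1$ norm. As in classical lower bounds for convex minimization [17], it reveals the hidden point one coordinate at a time.

**Lemma 4.** *Let $m,q$ be positive integers, let $p$ be uniform in $\{1,\ldots,q\}^m$, and put $Q_p=p+[-\frac12,\frac12]^m$. There are mappings $A=A_p:[0,q]^m\to\mathbb R^m$ with the following properties.*

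(a) *$\|A(u)\|_1\le1$ and $\|A(u)-A(u')\|_1\le16\|u-u'\|$.*

(b) *$\langle A(u),u-p\rangle\ge0$ for all $u$, and $\langle A(u),u-p\rangle\ge1/4$ for $u\notin Q_p$.*

(c) *If a deterministic procedure evaluates $A$ at $N$ adaptively chosen points, the probability that one of them is within distance $\sqrt m$ of $Q_p$ is at most $4^N(18/q)^m$.*

**Proof.** Define
$$s_j=\operatorname{sign}(u_j-p_j)\min\{1,(4|u_j-p_j|-1)_+\},\qquad w_j=\prod_{i<j}(1-s_i^2),\qquad A_j(u)=w_js_j|s_j|.$$

(a) Telescoping gives $\|A\|_1=\sum_jw_js_j^2=1-w_{m+1}\le1$. As a function of $s\in[-1,1]^m$, the mapping $A$ is continuously differentiable, and
$$\Big\|\frac{\partial A}{\partial s_i}\Big\|_1\le2w_i|s_i|\Big(1+\sum_{j>i}s_j^2\prod_{i<l<j}(1-s_l^2)\Big)\le4w_i|s_i|.$$
Since $\sum_iw_i^2s_i^2\le1$, the Cauchy–Schwarz inequality gives $\|A(u)-A(u')\|_1\le4\|s-s'\|\le16\|u-u'\|$.

(b) If $s_j\ne0$, then $|u_j-p_j|>1/4$. Hence $\langle A(u),u-p\rangle\ge\|A(u)\|_1/4$. Outside $Q_p$, some $|s_j|$ equals $1$, so $\|A(u)\|_1=1$.

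(c) For $u\notin Q_p$, let $j(u)$ be the first index with $|u_j-p_j|\ge1/2$. For $i<j(u)$, the coordinate $p_i$ is the integer nearest to $u_i$. For $i>j(u)$, we have $A_i(u)=0$. Thus $A(u)$ is determined by $u$, the index $j(u)$ and the sign $s_{j(u)}$.

Consider queries $u^1,u^2,\ldots$ outside $Q_p$. Put $J_0=1$ and $J_k=\max\{J_{k-1},j(u^k)\}$. Encode the $k$th answer by $J_k$ and the sign $s_{j(u^k)}$. By induction, the first $k$ codes determine the first $k$ answers and all $p_i$ with $i<J_k$. Indeed, the coordinates already known show whether $j(u^k)<J_{k-1}$, and in that case they give its value. Otherwise $j(u^k)=J_k$.

Since $\{J_k\}$ is nondecreasing, there are at most $\binom{m+k-2}{k-1}2^{k-1}\le2^{m+2k-3}$ code sequences of length $k-1$. Hence all queries, up to and including the first one within $\sqrt m$ of $Q_p$, belong to a set of at most $2^m4^N$ points that does not depend on $p$.

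If $\operatorname{dist}(u,Q_p)\le\sqrt m$, then $Q_p$ lies in the ball of radius $2\sqrt m$ about $u$. That ball has volume at most $(2\sqrt{2\pi e})^m\le9^m$. So each point $u$ is this close for at most $9^m$ of the $q^m$ values of $p$. This proves (c). □

**Theorem 4.** *Let $1\le m\le n$ and $N\ge1$, and put $\alpha=16^{-N/m}\omega(m^{-1/2})$. The following bounds hold for $\rho=0$, and hence for every $\rho\ge0$.*

(a) *$E(N)\ge c\alpha$.*

(b) *If $n-m\ge4$ and $N+1\le8^{n-m-1}$, then $E(N)\ge c\Psi(\alpha)$.*

**Proof.** Put
$$q=\lceil576\cdot4^{N/m}\rceil,\qquad\eta=\frac1{2q\sqrt m},\qquad a=\frac{\omega(\eta)}q.$$
Then $4^{N+1}(18/q)^m\le1/8$ and $a\ge\omega(m^{-1/2})/(2q^2)\ge c\alpha$. On the cube $C'=[0,\eta q]^m$, whose diameter is $1/2$, define
$$f_1(\eta u,\eta u')=a\langle A(u),u'-u\rangle.$$
By Lemma 4(a), $|f_1|\le\omega(\eta)$, and $f_1$ is $(17\omega(\eta)/\eta)$-Lipschitz in each variable. By Lemma 1(b), $f_1/34$ satisfies (A3).

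(a) Embed $C'$ in $\mathbb R^n$ and take $f=f_1/34$. By Lemma 4(b), the defect is zero, and every point $\eta u$ with $u\notin Q_p$ has error at least $a/136$. Now apply Lemma 4(c).

(b) Write $a=\delta\varepsilon$, where $\varepsilon=\omega(\delta)=\Psi(a)$. We have $q\le1/\delta$, since otherwise $\eta<\delta$ and $a=\omega(\eta)/q<\delta\omega(\delta)$.

Take $g$ and $B$ from Lemma 3, in dimension $n-m$ and with $r=1$, independently of $p$. The set $C=C'\times B$ has diameter less than $1$. For $x=(\eta u,v)$ and $y=(\eta u',v')$, define
$$\chi(u)=\min\Big\{1,\frac{\operatorname{dist}(u,Q_p)}{\sqrt m}\Big\},\qquad f(x,y)=\frac1K\Big(f_1(\eta u,\eta u')+\varepsilon\chi(u)g(v,v')\Big).$$
As a function of $x$, the factor $\chi$ has Lipschitz constant at most $2q\le2/\delta$. By Lemmas 1(b) and 3(a), $f$ satisfies (A3) when $K$ is large enough.

Put $x^*=(\eta p,0)$. Lemma 4(b) gives $f_1(\eta u,\eta p)\le-a\chi(u)/4$. Lemma 3(b) gives $\varepsilon g(v,0)\le a/4$. Thus $f(x,x^*)\le0$ for every $x\in C$, and the defect is zero.

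Consider a deterministic method. For fixed $p$, each call can be simulated by one evaluation of $F$. By Lemma 3(c), with probability at least $7/8$ the output satisfies $\min_{v'}g(v,v')\le-1/120$.

For fixed $F$, we have $\chi=1$ at all calls before the first one with $\operatorname{dist}(u,Q_p)\le\sqrt m$. Each of those calls can be simulated by one evaluation of $A$. By Lemma 4(c), with probability at least $7/8$ the output satisfies $\chi(u)=1$.

Both events occur with probability at least $3/4$. In that case, taking $u'=u$ shows that the error is at least $\varepsilon/(120K)\ge c\Psi(\alpha)$. □

## 5. The Optimal Accuracy and Its Applications

**Theorem 5.** *There is an absolute constant $c>0$ such that the following statements hold for every dimension $n$, every modulus $\omega$ and every $\rho\ge0$.*

(a) *For $1\le N\le n$,*
$$c\,\Psi\big(\rho+\omega(N^{-1/2})\big)\le E(N)\le32\,\Psi\big(\rho+\omega(N^{-1/2})\big).$$
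*The upper bound holds for all $N\ge1$ and is attained by Algorithm 1.*

(b) *If $n\ge4$ and $N\le2^n$, then $E(N)\ge c\,\Psi(\rho)$.*

**Proof.** (b) For $\rho>0$, apply Theorem 3 with $r=1$ and $\delta\omega(\delta)=\min\{\rho,1\}$.

(a) For $N\ge6$, apply Theorem 1(a) with $\lfloor N/6\rfloor\ge N/12$ in place of $N$, and use Lemma 1(a). For $N<6$, the stated upper bound exceeds $1$.

For the lower bound, apply Theorem 4 with $m=\lceil N/2\rceil$. Then $\alpha\ge\omega(N^{-1/2})/256$. If $n<8$, Theorem 4(a) gives $E(N)\ge c$, which suffices. If $n\ge8$, then
$$\lfloor n/2\rfloor\ge4,\qquad n^2+1\le8^{\lfloor n/2\rfloor-1}.\tag{11}$$
Since $n-m\ge\lfloor n/2\rfloor$, Theorem 4(b) gives $E(N)\ge c\Psi(\omega(N^{-1/2}))$. Combine this with part (b) and the inequality $\Psi(a+a')\le2\max\{\Psi(a),\Psi(a')\}$. □

For the Hölder bifunctions of [11], we also obtain bounds beyond the range $N\le n$. Let $N(\varepsilon)$ be the least $N\ge1$ with $E(N)\le\varepsilon$.

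**Corollary 1.** *Let $\omega(t)=t^\tau$ with $\tau\in(0,1]$. There is a constant $K_\tau$, depending only on $\tau$, such that the following statements hold for all $\varepsilon\in(0,1]$.*

(a) *If $0\le\rho\le(\varepsilon/4)^{1+1/\tau}$, then for every $n\ge1$,*
$$\frac1{K_\tau}\le\frac{N(\varepsilon)}{n\log\big(1+n^{-1}\varepsilon^{-2(1+\tau)/\tau^2}\big)}\le K_\tau.$$

(b) *If $n\ge4$ and $\kappa:=\min\{\rho,\varepsilon\}/\varepsilon^{1+1/\tau}\ge K_\tau$, then*
$$2^n(\kappa/K_\tau)^{n-3}\le N(\varepsilon)\le(K_\tau\kappa)^n\log(2/\varepsilon).$$

**Proof.** Both upper bounds follow from Theorem 2 with $\delta=(\varepsilon/4)^{1/\tau}$. For this choice, $\gamma=(\varepsilon/4)^{(1+\tau)/\tau^2}$ and $r\le4^{1+1/\tau}\kappa$. It remains to prove the lower bounds.

(a) Put $\beta=\tau^2/(2+2\tau)$ and $M=\varepsilon^{-1/\beta}$, and suppose that $E(N)\le\varepsilon$. If $N\le n$, Theorem 5(a) gives $\varepsilon\ge cN^{-\beta}$. Hence $K_\tau N\ge M\ge n\log(1+M/n)$.

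If $N>n$, apply Theorem 4 with $m=\lceil n/2\rceil$. Then $\alpha\ge256^{-N/n}n^{-\tau/2}$. If $n\ge8$ and $N\le n^2$, part (b) of that theorem applies by (11). Otherwise $n^{-1/2}\ge2^{-N/n}/3$, and we use part (a). In either case,
$$\varepsilon\ge c\,512^{-N/n}n^{-\beta}.$$
Thus $M/n\le(512^{N/n}/c)^{1/\beta}$, and $\log(1+M/n)\le K_\tau N/n$.

(b) Let $c\le1$ be the constant in Theorem 3, and take $K_\tau\ge(2/c)^{1+1/\tau}$. Put $\delta=(2\varepsilon/c)^{1/\tau}$ and $r=\kappa/K_\tau\ge1$. Then $r\delta\omega(\delta)\le\min\{\rho,\varepsilon\}$, which also gives $r\delta\le1$. By Theorem 3, $E(N)\ge2\varepsilon$ whenever $N\le2^nr^{n-3}$. □

**Example 1.** Let $T=I$, and suppose that $f$ satisfies Assumption 1 and is almost monotone, in the sense that $f(x,y)+f(y,x)\le\rho$. By Ky Fan's inequality there is a solution $p$, and $f(z,p)\le\rho-f(p,z)\le\rho$ for all $z\in C$. If $\omega(t)=t^\tau$, Algorithm 1 therefore reaches error at most
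$$32\big(\rho+N^{-\tau/2}\big)^{\tau/(1+\tau)}$$
with $N$ calls, in every dimension. By Theorem 3, for $n\ge4$ and $\rho\le1$, the term of order $\rho^{\tau/(1+\tau)}$ cannot be removed on this class even with $2^n$ calls.

The upper bound applies, after normalization, to the Cournot–Nash bifunction $f(x,y)=\langle Ax+By+b,y-x\rangle$ with $B$ positive semidefinite. Here
$$f(x,y)+f(y,x)=-\langle(A-B)(y-x),y-x\rangle.$$
One may thus take $\rho=(-\lambda)_+$, where $\lambda$ is the least eigenvalue of the symmetric part of $A-B$.

## 6. Conclusion

For continuous equilibrium problems satisfying Assumption 1, the modulus of continuity and the Minty defect determine the optimal worst-case error after $N\le n$ calls, up to absolute constants. Algorithm 1 attains this error with one proximal subproblem, one evaluation of $T$ and one projection per iteration, and it converges to a solution when the defect is zero. For $\rho>0$, an error of order $\Psi(\rho)$ is reached at a cost independent of the dimension. For $n\ge4$, a sufficiently small constant fraction of that error requires exponentially many calls.

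The threshold has been located only up to a constant factor. Its exact value remains open, as does the gap between the exponents $n-3$ and $n$ in Corollary 1(b).
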